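# Odd-Cycle and Metric Relaxations of the Max-Cut Problem under Lift-and-Project

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Poljak proved that the odd-cycle relaxation, the cycle relaxation and the metric polytope give the same upper bound on the maximum cut when the weights are nonnegative. We extend this theorem from the three polytopes to their Sherali–Adams hierarchies, up to an arbitrarily small relative error and a change of level that does not depend on the graph.

Fix $0<\varepsilon<1/2$. On every nonnegatively weighted graph, $2^{O(r^2)}$ rounds applied to the odd-cycle relaxation are as strong, within a factor $1-\varepsilon$, as $r$ rounds applied to the metric polytope. In the same sense, $2^{O(k)}$ rounds are as strong as all valid inequalities of the cut polytope of $K_n$ that involve at most $k$ vertices. The order of the second exponent is optimal, and the first comparison needs $2^{\Omega(r)}$ rounds. The error cannot be removed, even for $r=1$ or $k=5$.

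## 1. The max-cut problem and its relaxations

Throughout, $G=(V,E)$ is a graph on $n\ge3$ vertices with weights $w_e\ge0$ of total $W$. Pairs outside $E$ have weight zero, and $mc(G)$ is the largest weight of a cut. We write $x(F)=\sum_{e\in F}x_e$ and consider the inequalities

$$0\le x_e\le 1\qquad (e\in E),\tag{1}$$

$$x(C)\le |C|-1\qquad (C\text{ an odd cycle}),\tag{2}$$

$$\sum_{e\in F}(1-x_e)+\sum_{e\in C\setminus F}x_e\ge1\qquad (C\text{ a cycle},\ F\subseteq C,\ |F|\text{ odd}).\tag{3}$$

The *odd-cycle relaxation* $Q(G)$ is given by (1) and (2). The *cycle relaxation* $S(G)\subseteq Q(G)$ is given by (1) and (3). The *metric polytope* is $M_n=S(K_n)$, and the inequalities (3) on triangles suffice to describe it [2].

**Theorem 1.** (Poljak [14]) *For nonnegative $w$, the maxima of $wx$ over $Q(G)$, $S(G)$ and $M_n$ are equal.* ∎

The common value is denoted by $\sigma(G)$. The ratio $\sigma(G)/mc(G)$ can approach 2 [14], and there are two standard ways to strengthen the bound.

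The first is to add all small inequalities. For $k\ge3$, let $L_n^k$ consist of the vectors, indexed by pairs of vertices, whose restriction to each set of at most $k$ vertices lies in the cut polytope of the complete graph on that set. Let $\lambda_k(G)$ be the maximum of $wx$ over $L_n^k$. Then $L_n^3=M_n$ and $\lambda_3=\sigma$.

The second is the procedure of Sherali and Adams [16]. Let $P$ be a polytope in the unit cube. Consider linear functionals $\mathcal E$ on the polynomials of degree at most $r+1$ in 0–1 variables $X_e$ such that $\mathcal E1=1$ and $\mathcal E(f\ell)\ge0$. Here $f$ ranges over the nonnegative functions of at most $r$ variables, and $\ell$ over the affine functions that are nonnegative on $P$. The vectors $(\mathcal EX_e)_e$ form the polytope $P^r$ obtained after *$r$ rounds*.

Let $\sigma_r^Q(G)$, $\sigma_r^S(G)$ and $\sigma_r^M(G)$ be the maxima of $wx$ over $Q(G)^r$, $S(G)^r$ and $M_n^r$. They are nonincreasing in $r$, and Theorem 1 says that they coincide for $r=0$.

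The next lemma is standard; for part (c) see [4]. A family of distributions is *consistent* if it is closed under taking marginals.

**Lemma 2.**

*(a) A point $x\in P^r$ comes with consistent distributions on the 0–1 assignments to sets of at most $r$ coordinates. For each such set, every assignment of positive probability extends to a point of $P$, and the extensions can be chosen to have mean $x$.*

*(b) Let $X$ be a random 0–1 vector whose conditional mean, given any $r$ or fewer coordinates, always lies in $P$. Then $\mathbb EX\in P^r$.*

*(c) Given consistent distributions of $s\in\{\pm1\}^T$ for all $T\subseteq V$ with $|T|\le2r+3$, the vector $y_{uv}=\Pr(s_u\ne s_v)$ lies in $M_n^r$.*

**Proof.** In (a), the assignment with indicator $f$ has probability $\mathcal Ef$ and extension $(\mathcal E(fX_e)/\mathcal Ef)_e$. Assignments with $\mathcal Ef=0$ contribute nothing, since $0\le\mathcal E(fX_e)\le\mathcal Ef$. In (b), take $\mathcal E=\mathbb E$. In (c), substitute $X_{uv}=(1-s_us_v)/2$. If $\ell$ is a triangle inequality, then $f\ell$ involves at most $2r+3$ vertices, so its expectation is defined and nonnegative. ∎

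We have

$$mc\le\sigma_r^M\le\sigma_r^S\le\sigma_r^Q,\qquad\text{and}\qquad \sigma_r^M\le\lambda_{r+1}\quad(r\ge2).\tag{4}$$

The chain follows from the definitions. For the last inequality, apply Lemma 2(a) to a star with at most $r$ edges. A point of $M_n$ that is integral on the star is a cut on the vertices of the star.

Much is known about the worst case of $\sigma_r^M/mc$. Its supremum is 2 for every fixed $r$ [8], and it exceeds $2-\varepsilon$ for $r=n^{\gamma(\varepsilon)}$ [4]. For $r=n^\alpha$ with fixed $\alpha>0$ it is bounded away from 2 ([11], following [13]).

Less is known about how the hierarchies compare on a given graph. The hierarchy on $M_n$ is equivalent to the one in vertex variables, up to a constant factor in the level [3, Appendix A]. Laurent [12] showed, for the Lovász–Schrijver operators, that lifting $M_n$ is at least as strong as lifting $S(G)$. Gouveia, Laurent, Parrilo and Thomas [10] gave the corresponding inclusion for theta bodies and showed that it can be strict. These inclusions go in the direction of (4). We know of no earlier converse, beyond level zero, with a level independent of the graph. This leaves two questions.

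- Does the weakest hierarchy, the one on $Q(G)$, catch up with $\sigma_r^M$ and $\lambda_k$ after a number of rounds independent of $G$?
- If so, how many rounds does it need?

Theorem 6 answers the first question affirmatively, up to a factor $1-\varepsilon$. For fixed $0<\varepsilon<1/2$, Corollary 10 shows that the number of rounds is $2^{\Theta(k)}$ for $\lambda_k$. For $\sigma_r^M$ it lies between $2^{\Omega(r)}$ and $2^{O(r^2)}$, and we do not close this gap. An example in Section 3 shows that the first answer is negative for $\varepsilon=0$.

## 2. Lifted polyhedral upper bounds

Fix integers $k\ge3$, $J\ge1$ and $R\ge k^27^J$, and a point $x\in Q(G)^R$. We describe the distributions of Lemma 2(a) by speaking of a random edge set $A$ with $\Pr(e\in A)=x_e$. Only the intersections $A\cap F$ with $|F|\le R$ are defined, and each probability below refers to one such intersection. By Lemma 2(a) and (2), $A\cap F$ is always bipartite.

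We would like to 2-colour $A$ consistently on small vertex sets. The difficulty is that we cannot test whether two vertices lie in the same component of $A$. We therefore assign to each pair $uv$ of distinct vertices a chain of deterministic edge sets

$$\{uv\}\cap E=F_0(uv)\subseteq F_1(uv)\subseteq\dots\subseteq F_J(uv),\qquad |F_j(uv)|\le7^j.$$

Let $B_j$ be the graph on $V$ in which $u$ and $v$ are adjacent if $A\cap F_j(uv)$ contains a $u$–$v$ path. Then $B_j\subseteq B_{j+1}$.

An ordered triple $(u,z,v)$ of distinct vertices is *open* in a graph if $uz$ and $zv$ are edges and $uv$ is not. Let $D(u,z,v)$ be the number of $j\in\{1,\dots,J\}$ for which the triple is open in $B_j$.

**Lemma 3.** *The sets $F_j(uv)$ can be chosen so that $\Pr(D(u,z,v)>t)\le2^{-t}$ for every triple and every integer $t\ge0$.*

**Proof.** Fix $u,v$, and let $\mathcal C(F)$ be the event that $A\cap F$ contains a $u$–$v$ path. We obtain $F_i=F_i(uv)$ from $F_{i-1}$ greedily. For each $t=1,\dots,i$, perform the following step $2^t$ times: add to the current set at most $2\cdot7^{i-t}$ edges, chosen to maximize the probability of $\mathcal C$. By induction,

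$$|F_i|\le7^{i-1}+\sum_{t\ge1}2^{t+1}7^{i-t}=\Big(\frac17+\frac45\Big)7^i<7^i.$$

Put $p_i=\Pr\mathcal C(F_i)$. Let $1\le t\le i$, and let $H$ be any set of at most $2\cdot7^{i-t}$ edges. The set $H$ was available in each of the $2^t$ corresponding steps, and the current set was then contained in $F_i$. So each of these steps gained at least $\Pr(\mathcal C(H)\setminus\mathcal C(F_i))$. Hence

$$\Pr\big(\mathcal C(H)\setminus\mathcal C(F_i)\big)\le2^{-t}(p_i-p_{i-1}).\tag{5}$$

Carry out this construction for all pairs. Given $z$, put $H_j=F_j(uz)\cup F_j(zv)$, so that $|H_j|\le2\cdot7^j$. Suppose that $D(u,z,v)>t\ge1$, and let $j\ge1$ be the first index at which the triple is open. Then $j+t\le J$, the event $\mathcal C(H_j)$ holds, and $\mathcal C(F_{j+t})$ fails. By (5),

$$\Pr(D(u,z,v)>t)\le2^{-t}\sum_{j=1}^{J-t}(p_{j+t}-p_{j+t-1})\le2^{-t}.$$

The case $t=0$ is trivial. ∎

From now on the sets are chosen as in Lemma 3. Next we approximate a graph by a random partition. We use a one-round version of the random pivoting of Ailon, Charikar and Newman [1], who also charge errors to open triples. Here we need a weighted estimate at every vertex.

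In a graph $B$ on a set $T$, let $N(v)$ be the neighbourhood of $v$, including $v$ itself, and let $d(v)=|N(v)|$. Put

$$\alpha(v)=\sum_{(v,z,u)\text{ open}}\frac1{\max(d(v),d(z))},\qquad \beta(v)=\sum_{(u,v,z)\text{ open}}\frac1{d(v)}.$$

**Lemma 4.** *There is a random partition of $T$ such that the probability $\pi_{uv}$ that $u$ and $v$ share a class satisfies, for every $v$,*

$$\sum_{u\ne v}\big|\pi_{uv}-\mathbf 1[uv\in B]\big|\le3\alpha(v)+\beta(v).$$

**Proof.** Order $T$ uniformly at random. Call $z$ a *centre* if it is first in $N(z)$. A vertex $v$ *joins* $z$ if $z$ is first in $N(v)$ and is a centre. The vertices joining the same centre form a class, and all remaining vertices are singletons. For $z\in N(v)$, the probability that $v$ joins $z$ is $1/|N(v)\cup N(z)|$.

A vertex $u\notin N(v)$ can share a class with $v$ only if $v$ joins some $z$ with $(v,z,u)$ open. So these vertices contribute at most $\alpha(v)$.

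A vertex $u\in N(v)$ can be separated from $v$ only in one of two cases.

*Case (i).* The first vertex of $N(u)\cup N(v)$ lies outside $N(u)\cap N(v)$. This has probability at most

$$\frac{|N(u)\setminus N(v)|}{\max(d(u),d(v))}+\frac{|N(v)\setminus N(u)|}{d(v)}.$$

The sum of these bounds over $u\in N(v)$ is $\alpha(v)+\beta(v)$.

*Case (ii).* The first vertex of $N(v)$ is not a centre. This has probability

$$\sum_{z\in N(v)}\Big(\frac1{d(v)}-\frac1{|N(v)\cup N(z)|}\Big)=\frac1{d(v)}\sum_{z\in N(v)}\frac{|N(z)\setminus N(v)|}{|N(v)\cup N(z)|}\le\frac{\alpha(v)}{d(v)}.$$

The sum over $u\in N(v)$ is at most $\alpha(v)$. ∎

A *cut matrix* on $T$ is a matrix $\mathbb E\,ss^{\mathsf T}$, where $s\in\{\pm1\}^T$ is random. Cut matrices form a convex set and are positive semidefinite. A vector $y$ lies in $L_n^k$ exactly when the matrix with unit diagonal and entries $1-2y_{uv}$ is a cut matrix on every set of at most $k$ vertices.

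Define a symmetric matrix $Y$ with unit diagonal as follows. For $u\ne v$, let $|Y_{uv}|$ be the fraction of indices $j\in\{1,\dots,J\}$ with $uv\in B_j$. If this fraction is nonzero, give $Y_{uv}$ the sign $+$ or $-$ according as the $u$–$v$ paths in the bipartite graph $A\cap F_J(uv)$ are even or odd. Thus $Y_{uv}$ depends only on $A\cap F_J(uv)$, and

$$Y_{uv}=-1\quad\text{whenever }uv\in A.\tag{6}$$

For $|T|\le k$, the set $F(T)=\bigcup_{u\ne v\in T}F_J(uv)$ has at most $R$ edges. So the principal submatrix $Y_T$ has a well-defined distribution.

**Lemma 5.** *Let $|T|\le k$. For each outcome of $A\cap F(T)$ we can write $Y_T=Z+\Delta$, where $Z$ is a cut matrix, so that the row sums $\rho(v)=\sum_u|\Delta_{uv}|$ have the following properties.*

*(a) $\mathbb E\rho(v)\le72k/J$ for every $v\in T$.*

*(b) If $D\le t$ on all triples in $T$, then $\rho(v)\le16kt/J$ for every $v\in T$.*

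**Proof.** Fix the outcome and a proper colouring $\chi:V\to\{\pm1\}$ of $A\cap F(T)$. Then $Y_{uv}=\chi_u\chi_v|Y_{uv}|$ on $T$. Choose $j\in\{1,\dots,J\}$ uniformly, partition the induced graph $B_j[T]$ by Lemma 4, and multiply $\chi$ on each class by an independent uniform sign. Let $Z$ be the resulting cut matrix. If $\alpha_j$ and $\beta_j$ refer to $B_j[T]$, then

$$\rho(v)\le\frac1J\sum_{j=1}^J\big(3\alpha_j(v)+\beta_j(v)\big).\tag{7}$$

Put $m_i=k/2^i$ for $i\ge1$. Let $P_i$ be the set of triples $(v,z,u)$ that contribute to some $\alpha_j(v)$ with a denominator in $(m_i,2m_i]$. The neighbourhoods of a fixed vertex increase with $j$, so the union of those of size at most $2m_i$ also has size at most $2m_i$. This leaves at most $2m_i$ choices of $z$, and for each of them at most $2m_i$ choices of $u$. Hence $|P_i|\le4m_i^2$. Moreover,

$$\sum_j\alpha_j(v)\le\sum_{i\ge1}\frac1{m_i}\sum_{(v,z,u)\in P_i}D(v,z,u).\tag{8}$$

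Under the assumption of (b), the right-hand side is at most $\sum_i4m_it=4kt$.

To bound its expectation, use $D\le2i+(D-2i)_+$. Lemma 3 gives $\mathbb E(D-2i)_+\le2\cdot4^{-i}$, and at most $k^2$ triples in $T$ begin with $v$. So the inner sum in (8) has expectation at most $8im_i^2+2k^24^{-i}=(8i+2)m_i^2$. Therefore

$$\mathbb E\sum_j\alpha_j(v)\le k\sum_{i\ge1}(8i+2)2^{-i}=18k.$$

Likewise, at most $4m_i^2$ triples $(u,v,z)$ contribute to some $\beta_j(v)$ with a denominator in $(m_i,2m_i]$. So the bounds $4kt$ and $18k$ also hold for $\sum_j\beta_j(v)$. Both claims now follow from (7). ∎

We can now prove the main theorem. Two known devices enter the proof. The first is taking signs of Gaussian vectors [9] on small sets only, as in [4]. The second is repairing almost consistent distributions by mixing with the uniform one, as in [15]. The use of about $k$ geometrically growing scales is suggested by the theorem of Deza and Maehara [5] that the power $d^c$ of a $k$-point metric $d$ is Euclidean for $0<c\le0.72/k$.

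Recall that a centred Gaussian vector $g$ with unit variances and covariance matrix $\Sigma$ satisfies

$$\mathbb E\,\operatorname{sgn}(g_u)\operatorname{sgn}(g_v)=\tfrac2\pi\arcsin\Sigma_{uv}.\tag{9}$$

**Theorem 6.** *There is an absolute constant $c_0$ such that the following holds for every nonnegatively weighted graph $G$ and every $0<\varepsilon<1/2$.*

*(i) If $k\ge3$ and $R\ge k^27^{\lceil144k/\varepsilon\rceil}$, then $(1-\varepsilon)\,\sigma_R^Q(G)\le\lambda_k(G)$.*

*(ii) If $r\ge0$ and $\log_2R\ge c_0\,\varepsilon^{-2}(r+1)\big(r+\log_2(1/\varepsilon)\big)$, then*

$$(1-\varepsilon)\,\sigma_R^Q(G)\le\sigma_r^M(G)\le\sigma_r^S(G)\le\sigma_r^Q(G).$$

*More precisely, for each $x\in Q(G)^R$ there is a point $y$, in $L_n^k$ and in $M_n^r$ respectively, with $y_e\ge(1-\varepsilon)x_e$ for all $e\in E$.*

**Proof.** By (4), and since $w\ge0$, it suffices to construct $y$.

(i) Take $J=\lceil144k/\varepsilon\rceil$ and let $\bar Y_{uv}=\mathbb EY_{uv}$. For $|T|\le k$, Lemma 5(a) gives $\bar Y_T=\bar Z+\varepsilon\Delta'$. Here $\bar Z$ is a cut matrix, and $\Delta'$ is symmetric with zero diagonal and absolute row sums at most $1/2$.

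The matrix with unit diagonal and entries $\sin(\pi\Delta'_{uv}/2)$ is diagonally dominant, and hence positive semidefinite. By (9), $I+\Delta'$ is a cut matrix. Consequently so is

$$\frac{\bar Y_T+\varepsilon I}{1+\varepsilon}=\frac{\bar Z+\varepsilon(I+\Delta')}{1+\varepsilon}.$$

Thus $y_{uv}=\frac12\big(1-\bar Y_{uv}/(1+\varepsilon)\big)$ defines a point of $L_n^k$. For $e=uv\in E$, (6) gives $\bar Y_{uv}\le1-2x_e$. So $y_e\ge x_e/(1+\varepsilon)\ge(1-\varepsilon)x_e$.

(ii) Take

$$k=2r+3,\qquad t=k+2+\lceil\log_2(k^3/\varepsilon)\rceil,\qquad J=\lceil16kt/\varepsilon^2\rceil.$$

If $c_0$ is large enough, then $R\ge k^27^J$. Put

$$\Sigma=\frac{Y+\varepsilon^2I}{1+\varepsilon^2},\qquad \eta=k^32^{-t}\le\varepsilon2^{-k-2}.$$

Let $|T|\le k$. By Lemma 3, with probability at least $1-\eta$ all triples in $T$ have $D\le t$. In that case the absolute row sums of $\Delta$ are at most $\varepsilon^2$, by Lemma 5(b). Then $\Delta+\varepsilon^2I$ is positive semidefinite, and so is $\Sigma_T$.

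Define a distribution $\mu_T$ on $\{\pm1\}^T$ as follows. Sample $A\cap F(T)$. If $\Sigma_T$ is positive semidefinite, output the signs of a centred Gaussian vector with covariance $\Sigma_T$. Otherwise output uniform signs.

Positive semidefiniteness passes to principal submatrices. So for $U\subseteq T$, the marginal of $\mu_T$ on $U$ is within total variation distance $\eta$ of $\mu_U$.

To obtain exact consistency, write $s^U=\prod_{u\in U}s_u$ and put

$$a_U=\mathbb E_{\mu_U}s^U,\qquad \nu_T(s)=2^{-|T|}\sum_{U\subseteq T}a_Us^U,$$

with $a_\emptyset=1$. The $\nu_T$ are signed measures of total mass one. They are consistent, because $a_U$ does not depend on $T$. Since $|a_U-\mathbb E_{\mu_T}s^U|\le2\eta$, Fourier inversion gives $\nu_T(s)\ge\mu_T(s)-2\eta\ge-\varepsilon2^{-k-1}$. Therefore

$$\nu'_T(s)=\Big(1-\frac\varepsilon2\Big)\nu_T(s)+\frac\varepsilon2\,2^{-|T|}$$

are consistent probability distributions. By Lemma 2(c) they define a point $y\in M_n^r$.

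Let $e=uv\in E$. Single signs are uniform under $\mu_{\{u\}}$, $\mu_{\{v\}}$ and $\mu_{\{u,v\}}$, so $\nu_{\{u,v\}}=\mu_{\{u,v\}}$. If $e\in A$, then $\Sigma_{uv}=-1/(1+\varepsilon^2)$ by (6). By (9), the two signs then agree with probability $\theta/\pi$, where $\theta=\arccos(1/(1+\varepsilon^2))$. From $1/\cos\theta\ge1+\theta^2/2$ we get $\theta/\pi\le\sqrt2\,\varepsilon/\pi\le\varepsilon/2$. Hence $y_e\ge(1-\varepsilon/2)^2x_e\ge(1-\varepsilon)x_e$. ∎

The examples with ratio close to 2 in [8] and [4] come from sparse random graphs. For a fixed number of rounds, Theorem 6 shows that any family on which Poljak's ratio tends to 2 will serve.

**Corollary 7.** *Let $G_i$ be nonnegatively weighted graphs with $\sigma(G_i)/mc(G_i)\to2$. Then $\sigma_r^M(G_i)/mc(G_i)\to2$ for every fixed $r$.*

**Proof.** Let $x\in Q(G)$ be optimal. Choose independent 0–1 variables with

$$\Pr(X_e=0)=\min\{1,(R+1)(1-x_e)\}.$$

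Condition on at most $R$ of them, and let $C$ be an odd cycle. If some $e\in C$ has $1-x_e\ge1/(R+1)$, then $X_e=0$ always. Otherwise, by (2), the numbers $1-x_e$ on the unconditioned edges of $C$ sum to at least $1/(R+1)$. In both cases the conditional mean satisfies (2). By Lemma 2(b),

$$\sigma_R^Q(G)\ge W-(R+1)\big(W-\sigma(G)\big).$$

Since $mc\ge W/2$ and $\sigma\le W$, the hypothesis gives $\sigma/W\to1$ and $mc/W\to1/2$. Thus $\sigma_R^Q/W\to1$ for every fixed $R$. Theorem 6(ii) now gives $\liminf\sigma_r^M/W\ge1-\varepsilon$ for every $\varepsilon>0$. ∎

## 3. A lower bound on the number of rounds

In this section we show that exponentially many rounds are necessary in Theorem 6, even if $Q(G)$ is replaced by $S(G)$. The first step is a lifted form of Poljak's observation [14] that large odd girth forces $\sigma(G)$ to be close to $W$.

**Lemma 8.** *If $R\ge1$ and every odd cycle of $G$ has at least $4R$ edges, then $\sigma_R^S(G)\ge(1-1/R)W$.*

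**Proof.** Put each vertex into a set $U$ independently with probability $p=1/(2R)$. Let $X_e=0$ if $e$ has exactly one end in $U$, and $X_e=1$ otherwise. Then $\mathbb EX_e\ge1-1/R$. By Lemma 2(b) and convexity, it suffices to check (3) for the conditional mean of $X$ given $U\cap T$, where $|T|\le2R$.

On an even cycle $C$, the number $X(C)$ is always even, so $X$ itself satisfies (3). An odd cycle has at least $2R$ edges with an end outside $T$. Each of these has conditional mean in $[p,1-p]$, and so contributes at least $p$ to the left-hand side of (3). ∎

The next construction adapts the double simplex argument of Enflo [6] to a torus with a parity twist. Related tori occur in the parallel repetition of the odd cycle game [7].

**Theorem 9.** *For all integers $q\ge2$ and $h\ge0$ there is a nonnegatively weighted graph $G$ with $W=1$ such that*

$$\sigma_{2^h}^S(G)\ge1-2^{-h}\qquad\text{and}\qquad\lambda_{4q}(G)\le1-\frac12\Big(1-\frac1q\Big)^{h+2}.$$

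**Proof.** Put $N=2^{h+2}$, and $p_j=4^{-j}/2$ for $0\le j\le h+1$. Choose $d$ with $(1-p_{h+1})^d\le1/q$. Let $\xi_j\in\mathbb Z^d$ have independent coordinates, each equal to $2^j$ with probability $p_j/2$, to $-2^j$ with probability $p_j/2$, and to 0 otherwise.

The vertex set is the finite group

$$\Gamma=\mathbb Z^d\Big/\Big\{Na:\ a\in\mathbb Z^d,\ \sum_ia_i\text{ even}\Big\}.$$

All the vectors $\pm Ne_i$, where $e_i$ is a unit coordinate vector, represent the same element $\tau\in\Gamma$, of order two. The weight of a pair is the probability that it equals $\{z,z+\tau+\xi_0\}$, with $z$ uniform in $\Gamma$. The edges are the pairs of positive weight.

A closed walk of odd length $L$ yields $L$ vectors in $\{-1,0,1\}^d$ whose sum represents $\tau$. This sum is a nonzero vector in $N\mathbb Z^d$, so $L\ge N$. In particular there are no loops, and $W=1$. Lemma 8 gives the first inequality.

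Now let $y\in L^{4q}_{|\Gamma|}$, set $y_{zz}=0$, and put $c(a)=\mathbb E_z(1-2y_{z,z+a})$. Cut matrices are positive semidefinite, so

$$\sum_{i,l}\gamma_i\gamma_l\,c(a_i-a_l)\ge0\tag{10}$$

for any list of at most $4q$ elements $a_i\in\Gamma$ and any reals $\gamma_i$.

Put $c^\pm(a)=\frac12\big(c(a)\pm c(a+\tau)\big)$. Apply (10) to the points $a_i$ and $a_i+\tau$ with coefficients $\gamma_i$ and $\pm\gamma_i$. This shows that $c^+$ and $c^-$ satisfy (10) for lists of at most $2q$ elements. We also have $c^\pm(0)\ge0$, $c^+(0)+c^-(0)=1$, and

$$wy=\tfrac12\big(1-\mathbb Ec^+(\xi_0)+\mathbb Ec^-(\xi_0)\big).\tag{11}$$

To bound $c^+$, take $2q$ independent uniform points of $\{0,1\}^d$, all with coefficient 1. The difference of any two is distributed as $\xi_0$. So (10) gives

$$-\mathbb Ec^+(\xi_0)\le\frac{c^+(0)}{2q-1}\le\frac{c^+(0)}q.\tag{12}$$

To bound $c^-$, put $\delta_j=c^-(0)-\mathbb Ec^-(\xi_j)$. For $j\le h$, generate points $a_1,\dots,a_q,b_1,\dots,b_q$ by treating each coordinate independently, as follows.

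- With probability $p_j/2$, the $a_i$ receive independent uniform values $\pm2^j$ and the $b_i$ receive 0.
- With probability $p_j/2$, the roles are reversed.
- Otherwise all the points receive 0.

Each $a_i-b_l$ is distributed as $\xi_j$. For $i\ne l$, both $a_i-a_l$ and $b_i-b_l$ are distributed as $\xi_{j+1}$, because $p_{j+1}=p_j/4$. With coefficient 1 on the $a_i$ and $-1$ on the $b_i$, inequality (10) gives

$$2q\,c^-(0)+2q(q-1)\,\mathbb Ec^-(\xi_{j+1})-2q^2\,\mathbb Ec^-(\xi_j)\ge0.$$

This says that $\delta_j\ge(1-1/q)\delta_{j+1}$.

The nonzero coordinates of $\xi_{h+1}$ equal $\pm N/2$. Reversing the first of them preserves the distribution and adds $\tau$, which changes the sign of $c^-$. Hence only the zero vector contributes to $\mathbb Ec^-(\xi_{h+1})$. By the choice of $d$, we get $\delta_{h+1}\ge(1-1/q)c^-(0)$.

With $\kappa=(1-1/q)^{h+2}$, it follows that $\mathbb Ec^-(\xi_0)\le(1-\kappa)c^-(0)$. Since $1/q\le1-\kappa$, (11) and (12) give $wy\le1-\kappa/2$. ∎

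If $h\to\infty$ and $h/q\to0$, then $\lambda_{4q}$ is asymptotically exact on these graphs, whereas $\sigma^S_{2^h}$ is too large by a factor tending to 2.

**Corollary 10.** *Fix $0<\varepsilon<1/2$. In each case below, let $R$ be the least level at which the inequality holds for all nonnegatively weighted graphs. The asymptotics are for $k,r\to\infty$, with constants depending on $\varepsilon$.*

*(i) For each of $(1-\varepsilon)\sigma_R^Q\le\lambda_k$ and $(1-\varepsilon)\sigma_R^S\le\lambda_k$, we have $R=2^{\Theta(k)}$.*

*(ii) For each of $(1-\varepsilon)\sigma_R^Q\le\sigma_r^M$, $(1-\varepsilon)\sigma_R^S\le\sigma_r^M$ and $(1-\varepsilon)\sigma_R^Q\le\sigma_r^S$, we have $2^{\Omega(r)}\le R\le2^{O(r^2)}$.*

**Proof.** The upper bounds follow from Theorem 6 and (4).

Fix $0<b<\ln(1/(2\varepsilon))$, and apply Theorem 9 with $q=\lfloor k/4\rfloor$ and $h=\lfloor bq\rfloor$. Then $\sigma^S_{2^h}\to1$, while

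$$\lambda_k\le\lambda_{4q}\le1-e^{-b}/2+o(1).$$

Since $e^{-b}/2>\varepsilon$, both inequalities in (i) fail for all $R\le2^h$ once $k$ is large. The first two lower bounds in (ii) follow from $\sigma_r^M\le\lambda_{r+1}$.

For the third, add all missing pairs to $G$ as edges of weight zero. This turns $\sigma_r^S$ into $\sigma_r^M$. It does not decrease $\sigma_R^Q$, because the new variables may be set to zero. ∎

**Example.** The exact equality of Theorem 1 is lost after one round, and no bounded change of level restores it. Let $L\ge3$ be odd, and obtain $G$ from $K_5$ by replacing each edge $ij$ with a path $P_{ij}$ of $L$ edges of weight one.

Every $x\in M_n$ satisfies $x(P_{ij})\le L-1+x_{ij}$, by (3). Let $x(K_5)$ be the sum of $x_{ij}$ over the pairs of branch vertices $1,\dots,5$.

- If $x_{12}=1$, then $x_{1i}+x_{2i}\le1$ for $i=3,4,5$, so $x(K_5)\le1+3+2=6$.
- If $x_{12}=0$, then $x_{1i}=x_{2i}$, so $x(K_5)=\sum_{3\le i<j\le5}(x_{1i}+x_{1j}+x_{ij})\le6$.

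By Lemma 2(a), $x(K_5)\le6$ holds on $M_n^1$. It also holds on $L_n^5$. Thus $\sigma_1^M(G)$ and $\lambda_5(G)$ are at most $10L-4$.

On the other hand, let $R<L/2$, and take independent 0–1 variables with $\Pr(X_e=0)=1/(3L-R)$. After conditioning on $R$ of them, every cycle keeps at least $3L-R$ unconditioned edges. So the conditional mean satisfies (3). By Lemma 2(b),

$$\sigma_R^Q(G)\ge\sigma_R^S(G)\ge10L-\frac{10L}{3L-R}>10L-4.$$

As $n=10L-5$, matching one round on $M_n$ exactly can require $\Omega(n)$ rounds on $S(G)$ or $Q(G)$. ∎

The extra factor $r$ in the exponent of Theorem 6(ii) arises because the repair step needs an exponentially small error probability. We do not know whether this factor is necessary.

**Problem.** *For fixed $0<\varepsilon<1/2$, is there an $R=2^{O(r)}$ such that $(1-\varepsilon)\sigma_R^Q(G)\le\sigma_r^M(G)$ for every nonnegatively weighted graph $G$?*
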